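# Sharp Stability in the Characterization of Quasi-convex Functions by Quasi-monotone Operators

Claude

*Autonomous unpublished manuscript*

Let $u$ be a bounded Borel function on a bounded open convex subset of $\mathbb R^n$, $n\ge2$, locally absolutely continuous on almost every line. Its $L^1$ distance from the quasi-convex functions is estimated by the power $2/(n+5)$ of an integral measuring the failure of quasi-monotonicity of its derivative. If $\nabla u$ is bounded and Lipschitz, the $L^1$ distance of $\nabla u$ from the cyclically quasi-monotone operators is estimated by the power $1/(n+5)$ of the same integral. Both exponents are best possible.

*Keywords:* quasi-convex function, quasi-monotone and cyclically quasi-monotone operators, stability, random polytope, Macbeath region

*2020 Mathematics Subject Classification:* 26B25, 47H05, 52A22

## 1. Introduction

Let $X\subset\mathbb R^n$ be convex. A real function on $X$ is *quasi-convex* when all its sublevel sets are convex. An operator $f:X\to\mathbb R^n$ is *cyclically quasi-monotone* when there are no points $x_0,\dots,x_k,x_{k+1}=x_0$ in $X$ with
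$$\langle x_{i+1}-x_i,f(x_i)\rangle>0,\qquad i=0,\dots,k,$$
and *quasi-monotone* when this is required for $k=1$ only. For differentiable $u$ on an open convex set,
$$u\text{ is quasi-convex}\iff\nabla u\text{ is cyclically quasi-monotone}\iff\nabla u\text{ is quasi-monotone}.$$
The equivalence of the outer conditions appears in Karamardian and Schaible [8]. Levin [9, Theorems 2.1 and 2.3] proved the equivalence of all three in arbitrary vector spaces, for directionally differentiable functions that are absolutely continuous on segments.

Subdifferential versions for lower semicontinuous functions are due to Luc [11], to Aussel, Corvellec and Lassonde [1] and, for cycles, to Daniilidis and Hadjisavvas [6]. De Pascale and Pegon [7] recently showed that every cyclically quasi-monotone operator on a separable Banach space has a quasi-convex potential. In these results the inequalities must hold exactly and everywhere. Nikodem's stability theorem [13] allows an error in the inequality defining quasi-convexity, but that error must be uniformly small. For sets, integral criteria of convexity include the Beer index [2] and Steinerberger's inequality [14], whose integrand is a close relative of ours.

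Our purpose is to make Levin's theorem quantitative on bounded domains in $\mathbb R^n$, assuming only that the two-point inequality fails by little *on average*. We find the optimal order of the resulting $L^1$ error in the first condition for bounded functions, and in the second for functions with bounded Lipschitz gradient. We know of no earlier estimates of this kind.

## 2. Stability theorems

From now on $n\ge2$, and $X\subset\mathbb R^n$ is non-empty, bounded, open and convex. We write $|E|$ for the Lebesgue measure of a set $E$, and $a_\pm=\max\{\pm a,0\}$. Consider the following assumption on $u:X\to\mathbb R$:

**(AC)** $u$ is Borel, and is locally absolutely continuous on $\ell\cap X$ for almost every line $\ell$.

It is weaker than the assumptions of [9], and every element of $W^{1,1}_{\rm loc}(X)$ has a representative satisfying it. Under (AC) the directional derivative $u'(x,y-x)$ exists for almost all $(x,y)$. We define the *defect*
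$$D(u)=\frac1{|X|^2}\int_X\int_X u'(x,y-x)_+\;u'(y,x-y)_+\,dx\,dy .$$
The integrand vanishes exactly when $\min\{u'(x,y-x),u'(y,x-y)\}\le0$.

**Theorem 2.1.** *If $u:X\to[0,1]$ satisfies* (AC), *there is a quasi-convex $v:X\to[0,1]$ such that*
$$\frac1{|X|}\int_X|u-v|\le C\,D(u)^{2/(n+5)},$$
*where $C$ depends only on $n$.*

**Remark 2.2.** The case $n=2$, $D(u)=0$ already contains the implication from quasi-monotonicity to quasi-convexity in [9, Theorem 2.3]. Indeed, let $\varphi$ be the restriction of the function considered there to a segment, rescaled to take values in $[0,1]$. The function $(t,s)\mapsto\varphi(t)$ on $(0,1)^2$ has zero defect, so it agrees almost everywhere with a quasi-convex function. Being continuous, it is itself quasi-convex.

The same two-point defect controls cycles of all lengths.

**Theorem 2.3.** *Let $u\in C^1(X)$, and suppose that $|\nabla u|\le L$ and that $\nabla u$ is $L$-Lipschitz. There is a Borel cyclically quasi-monotone operator $f:X\to\mathbb R^n$ such that*
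$$\int_X|\nabla u-f|\le C\,D(u)^{1/(n+5)},$$
*where $C$ depends only on $X$ and $L$.*

The orders in both estimates are attained by a single family of smooth functions.

**Theorem 2.4.** *For every $X$ there are constants $L,c,C>0$ and, for all small $\rho>0$, smooth functions $u_\rho:X\to[0,1]$ satisfying the assumptions of Theorem 2.3, such that*
$$D(u_\rho)\le C\rho^{n+5},\qquad\int_X|u_\rho-v|\ge c\rho^2,\qquad\int_X|\nabla u_\rho-f|\ge c\rho$$
*for every quasi-convex $v$ and every measurable quasi-monotone $f$.*

**Remark 2.5.** In Theorem 2.1 the product defining $D$ cannot be replaced by the minimum of its factors. If the indicator of a slab through the middle of a cube is smoothed at scale $h$, the integral of the minimum is $O(h)$, but the distance from the quasi-convex functions does not tend to zero.

## 3. Proofs

Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $n$. The unit ball is denoted by $\mathbb B$. Our auxiliary sets belong to the $\sigma$-algebra generated by the analytic sets, so they are measurable. The invariant measure on lines is normalized by the Blaschke–Petkantschin formula
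$$\iint g(x,y)\,dx\,dy=\int\!\int_\ell\!\int_\ell g(x,y)\,|x-y|^{n-1}\,dx\,dy\,d\ell. \tag{3.1}$$
Theorem 2.1 is affinely invariant. Until its proof is complete, we use John's theorem to assume that $|X|=1$ and $X\subset C\mathbb B$.

For a Borel partition $X=A\cup Z\cup B$, put
$$G(\ell)=B\cap\operatorname{conv}(A\cap\ell),\qquad\sigma(\ell)=\operatorname{diam}G(\ell),\qquad V=\int\sigma(\ell)^{n+1}d\ell,$$
with $\operatorname{diam}\emptyset=0$. The main step is the following statement about sets.

**Proposition 3.1.** *Choose $N$ independent uniform points in $X$. Let $F$ consist of those lying in $A$, and let $P=\operatorname{conv}F$. Then*
$$\mathbf E\,|A\setminus P|\le CN^{-2/(n+1)}, \tag{3.2}$$
$$\mathbf E\min\{|P\cap A|,|P\setminus A|\}\le C\big(|Z|+NV+N^{-2/(n+1)}\big). \tag{3.3}$$

Estimate (3.2) is a variant of a result of Brunel [5], and we shall follow his argument. The new part is (3.3). Convex hulls of sample points also serve as sublevel sets in quasi-convex regression [12].

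**Proof of Theorem 2.1.** Write $D=D(u)$. If $D\ge1$, take $v=0$. Otherwise let $\varepsilon=1/k$ for a positive integer $k$, and consider the partitions
$$A_j=\{u\le j\varepsilon\},\quad Z_j=\{j\varepsilon<u\le(j+1)\varepsilon\},\quad B_j=\{u>(j+1)\varepsilon\},\qquad0\le j<k,$$
with the corresponding $G_j,\sigma_j,V_j$.

Let $\varphi$ be the restriction of $u$ to a line as in (AC), parametrized by length. If $z<z'$ belong to $G_j(\ell)$, then $\varphi$ rises through $[j\varepsilon,(j+1)\varepsilon]$ before $z$ and falls through it after $z'$. Hence
$$\iint_{a<b,\ a,b\in Z_j}\varphi'(a)_+\varphi'(b)_-(b-a)^{n+1}\,da\,db\ge\varepsilon^2\sigma_j(\ell)^{n+1}.$$
Summing over $j$ and using (3.1), we get $\varepsilon^2\sum_jV_j\le D$.

Apply Proposition 3.1 to all these partitions with the same sample. The polytopes $P_j$ then increase with $j$. Put
$$e_j=|A_j\setminus P_j|+\min\{|P_j\cap A_j|,|P_j\setminus A_j|\},$$
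and call $j$ *good* if $|P_j\setminus A_j|\le|P_j\cap A_j|$. Let $K_j=P_i$, where $i$ is the largest good index not exceeding $j$, and let $K_j=\emptyset$ if there is none. For good $j$ we have $|K_j\triangle A_j|=e_j$. For the other $j$ we have $e_j=|A_j|$ and $|K_j|\le2|A_j|$, so $|K_j\triangle A_j|\le3e_j$.

The sets $K_j$ are convex and increasing, so $v=\varepsilon\sum_j\mathbf 1_{X\setminus K_j}$ is quasi-convex. The function $\varepsilon\sum_j\mathbf 1_{X\setminus A_j}$ differs from $u$ by at most $\varepsilon$, and $\sum_j|Z_j|\le1$. Therefore
$$\mathbf E\int_X|u-v|\le\varepsilon+3\varepsilon\sum_j\mathbf Ee_j\le C\big(\varepsilon+ND/\varepsilon+N^{-2/(n+1)}\big).$$
With $N=\lceil\varepsilon^{-(n+1)/2}\rceil$, some sample gives
$$\int_X|u-v|\le C\big(\varepsilon+D\varepsilon^{-(n+3)/2}\big).$$
If $D>0$, take $k=\lceil D^{-2/(n+5)}\rceil$. If $D=0$, let $k\to\infty$, pass to a subsequence converging to $u$ almost everywhere, and take its pointwise upper limit, which is quasi-convex. $\square$

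Note that for $D>0$ the function $v$ takes finitely many values, and its sublevel sets other than $X$ are compact.

**Proof of (3.2).** Bronshtein's entropy bound [4] provides, for $0<\delta\le1$, a family of at most $\exp(C\delta^{-(n-1)/2})$ sets such that every convex $P\subset X$ lies in a member $Q$ with $|Q\setminus P|\le\delta$. If $|A\setminus P|>\delta+s$, then for such a $Q$ the set $A\setminus Q$ has measure greater than $s$ and contains no sample point. This has probability at most $\exp(C\delta^{-(n-1)/2}-Ns)$. Take $\delta=N^{-2/(n+1)}$ and integrate the tail bound. $\square$

For (3.3) we introduce two exceptional sets. Let $\ell_{xz}$ be the line through $x$ and $z$, and let $\kappa\in(0,1)$ be a constant to be chosen. For $x\in A$ and $z\in B$, define
$$Y(x)=\{y\in B:\ y\in G(\ell_{xy}),\ \sigma(\ell_{xy})>\kappa|x-y|\},$$
$$S(z)=\{z'\ne z:\ z,z'\in G(\ell_{zz'})\}.$$
Set $Y=\bigcup_{x\in F}Y(x)$ and $T=\{z\in B:|S(z)|>1/N\}$. By (3.1), $\int_A|Y(x)|\,dx\le\kappa^{-n}V$ and $\int_B|S(z)|\,dz\le V$. Thus
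$$\mathbf E|Y|\le\kappa^{-n}NV,\qquad|T|\le NV. \tag{3.4}$$
If a point $z\in B\setminus Y$ lies between $x\in F$ and a point of $A$, then by definition
$$z\in G(\ell_{xz})\quad\text{and}\quad\sigma(\ell_{xz})\le\kappa|x-z|. \tag{3.5}$$

We now fix $F$ and prove three lemmas. The first gives a rough bound on $P\setminus A$.

**Lemma 3.2.** *For every $\eta\in(0,1)$ there is $\kappa_0=\kappa_0(n,\eta)>0$ such that, if $\kappa\le\kappa_0$ and $|Z\cup Y|<\kappa_0|P\cap A|$, then $|P\setminus A|\le\eta|P|$.*

**Proof.** There are $k=k(n,\eta)>n$ points $x_1,\dots,x_k\in F$, possibly repeated, whose hull $Q$ satisfies $|Q|\ge(1-\eta/4)|P|$. Indeed, in affine coordinates with $\mathbb B\subset P\subset n\mathbb B$, the hull of a $\gamma$-net of $F$ contains $(1-\gamma)P$.

Take $z_0$ uniform in $P\cap A$ and $\theta_i$ with density $i\theta^{i-1}$ on $(0,1)$, all independent, and set
$$z_i=x_i+\theta_i(z_{i-1}-x_i),\qquad i=1,\dots,k.$$
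The coefficients of $z_k$ with respect to $z_0,x_1,\dots,x_k$ are uniformly distributed on the standard $k$-simplex. By the Brunn–Minkowski inequality, given $z_0$, the point $z_k$ has a density $\psi$ such that $\psi^{1/(k-n)}$ is concave on its support $Q'=\operatorname{conv}(Q\cup\{z_0\})\subset P$.

Choose $q\in Q'$ with $\psi(q)\ge1/|P|$, and let $\gamma=\eta/(4n)$. Then $\psi\ge\gamma^{k-n}/|P|$ on $\gamma q+(1-\gamma)Q'$, a subset of $P$ of measure at least $(1-\eta/2)|P|$. If $|P\setminus A|>\eta|P|$, it follows that
$$\mathbf P(z_k\notin A)\ge\gamma^{k-n}\eta/2. \tag{3.6}$$

On the other hand, if $z_k\notin A$, then $z_{i-1}\in A$ and $z_i\notin A$ for some $i$. Given $z_{i-1}\in A$, the values of $\theta_i$ for which $z_i\in B\setminus Y$ form a set of diameter at most $\kappa$, by (3.5). Given $\theta_1,\dots,\theta_k\ge\tau$, each $z_i$ has density at most $\tau^{-nk}/|P\cap A|$. Consequently
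$$\mathbf P(z_k\notin A)\le k^2\kappa+k\tau+k\tau^{-nk}\kappa_0 .$$
This contradicts (3.6) if first $\tau$ and then $\kappa_0$ are chosen small enough. $\square$

The second lemma deals with regions nearly filled by $A$.

**Lemma 3.3.** *For every $\eta\in(0,1)$ there are $h_0,C_\eta>0$, depending only on $n$ and $\eta$, with the following property. Let $M=-M$ be a convex body, let $U=p+M\subset X$, and suppose that $|U\setminus A|\le h_0|U|$. Then $W=(p+\frac12M)\cap(B\setminus T)$ satisfies*
$$|W|\le\eta|U\setminus A|+C_\eta/N.$$

**Proof.** The sets $G(\ell)$ and $S(z)$ are defined in affine terms. We may therefore pass to coordinates in which $p=0$ and $\mathbb B\subset U\subset\sqrt n\,\mathbb B$. Then $|S(z)|\le\nu$ on $W$, where $\nu$ is $1/N$ times the Jacobian of the change. Put $h=|U\setminus A|$, and suppose that $|W|>\eta h+C_\eta\nu$, where $C_\eta\ge2$.

For $z\in W$, let $\Gamma(z)$ be the union of the lines $\ell\ni z$ with $z\notin G(\ell)$. On each of them, one of the half-lines from $z$ misses $A$. Since $z+\frac12\mathbb B\subset U$,
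$$|\Gamma(z)\cap(z+r\mathbb B)|\le Chr^n\qquad\text{for all }r>0. \tag{3.7}$$
For distinct $z,z'\in W$ we have $z'\in S(z)$, or $z'\in\Gamma(z)$, or $z\in\Gamma(z')$. Hence every measurable $W'\subset W$ satisfies
$$|W'|^2\le\nu|W'|+2\int_{W'}|W'\cap\Gamma(z)|\,dz. \tag{3.8}$$

By (3.7) and (3.8), a ball of radius $\rho\le1$ meets $W$ in measure at most $\nu+Ch\rho^n$. So the $\rho$-neighbourhood of any hyperplane meets $W$ in measure at most $C(\nu\rho^{1-n}+h\rho)$. Fix $\rho=\rho(n,\eta)$ small and then $C_\eta$ large, so that this is at most $4^{-n}|W|/(2n+2)$.

Let $z_0,\dots,z_n$ be independent and uniform in $W$. From (3.8) with $W'=W$ we get $\mathbf P(z_0\in\Gamma(z_1))\ge1/4$. Conditioning on $z_0$ and applying Jensen's inequality gives
$$\mathbf P\big(z_0\in\Gamma(z_1)\cap\dots\cap\Gamma(z_n)\big)\ge4^{-n}.$$
The probability that some $z_i$ is within $\rho$ of the affine hull of the others is at most $4^{-n}/2$. We can thus fix $z_1,\dots,z_n$ and a compact set $E\subset W\cap\bigcap_{i\ge1}\Gamma(z_i)$, with $|E|\ge4^{-n-1}|W|$, such that for each $z_0\in E$ all heights of the simplex $z_0\dots z_n$ are at least $\rho$.

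Fix one $z_0\in E$, let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates of this simplex, and put
$$\Phi=\Big(\frac{\lambda_1}{\lambda_0},\dots,\frac{\lambda_n}{\lambda_0}\Big),\qquad\Phi^{-1}(t)=\frac{z_0+\sum t_iz_i}{1+\sum t_i}.$$
On $E$ we have $|\lambda_0|\ge c\rho$ and $|\lambda_i|\le C/\rho$ for all $i$. So on a closed $c_\rho$-neighbourhood of $\Phi(E)$, the injective map $\Phi^{-1}$ is bounded and its absolute Jacobian is bounded above and below, by positive constants depending only on $n$ and $\rho$.

The map $\Phi^{-1}$ sends lines parallel to the basis vector $\mathbf e_i$ into lines through $z_i$. It therefore sends $\Phi(E)+[-c_\rho,c_\rho]\mathbf e_i$ into a bounded part of $\Gamma(z_i)$. By (3.7), the projection of $\Phi(E)$ along $\mathbf e_i$ has $(n-1)$-dimensional measure at most $C_\rho h$.

The Loomis–Whitney inequality [10] bounds $|\Phi(E)|^{n-1}$ by the product of the measures of these $n$ projections. We obtain $\eta h<|W|\le C'_\rho h^{n/(n-1)}$. Since $h\le Ch_0$, this is impossible for small $h_0$. $\square$

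The third lemma collects known properties of Macbeath regions (cf. Bárány and Larman [3]). For a convex body $P\subset X$ and $p\in\operatorname{int}P$, write
$$M(p)=(P-p)\cap(p-P),\qquad m(p)=|M(p)|,\qquad U_s(p)=p+sM(p).$$

**Lemma 3.4.**

(i) *If $0<s<1$ and $z\in U_s(p)$, then $(1-s)M(p)\subset M(z)\subset(1+s)M(p)$.*

(ii) *For $s\in\{\frac14,\frac12\}$ and measurable $E\subset P$,*
$$c|E|\le\int_P|E\cap U_s(p)|\,\frac{dp}{m(p)}\le C|E|.$$

(iii) $\displaystyle\int_P\min\{m(p),1/N\}\,\frac{dp}{m(p)}\le CN^{-2/(n+1)}$.

**Proof.** (i) Write $z=p+sw'$ with $w'\in M(p)$. The inclusions follow from the convexity of $P$ and the identities
$$z\pm(1-s)w=s(p+w')+(1-s)(p\pm w),\qquad p\pm\frac w{1+s}=\frac{(z\pm w)+s(p-w')}{1+s}.$$

(ii) By (i), for $z\in\operatorname{int}P$ the set $\{p:z\in U_s(p)\}$ lies between $U_{s/2}(z)$ and $U_{2s}(z)$, and on it $m(p)$ is comparable to $m(z)$. Apply Fubini's theorem.

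(iii) Take $p$ as the origin. By John's theorem the polar body satisfies $\theta+\mathcal E\subset P^\circ\subset\theta+n\mathcal E$ for a point $\theta$ and a centred ellipsoid $\mathcal E$. Since $0\in P^\circ$, we have $P^\circ\subset2n\mathcal E$, whence $\mathcal E^\circ\subset2nM(p)$. Every $y\in P$ with $\langle y,\theta\rangle\ge0$ belongs to $\mathcal E^\circ$. Thus some closed half-space containing $p$ meets $P$ in measure at most $(2n)^nm(p)$.

Apply (3.2) with $P$ in place of $A$ and with $\lfloor(2(2n)^nt)^{-1}\rfloor$ sample points. Each $p$ with $m(p)\le t$ is missed by the random hull with probability at least $1/2$. Hence $|\{m\le t\}|\le Ct^{2/(n+1)}$, a bound that is trivial if the sample size is zero. The integral in (iii) equals $\int_0^1|\{m\le1/(Ns)\}|\,ds$, and the claim follows because $2/(n+1)<1$. $\square$

**Proof of (3.3).** Constants will be chosen in the following order: a small $\eta$; the numbers $h_0,C_\eta$ of Lemma 3.3; a small $\eta_1$; the number $\kappa_0=\kappa_0(n,\eta_1)$ of Lemma 3.2; and a small $\kappa\le\kappa_0$. All of them depend only on $n$. By (3.4), it suffices to show for each $F$ that
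$$\min\{|P\cap A|,|P\setminus A|\}\le C\big(|Z\cup Y\cup T|+N^{-2/(n+1)}\big). \tag{3.9}$$
This is clear if $|Z\cup Y|\ge\kappa_0|P\cap A|$. Otherwise $P$ is a convex body, and by Lemma 3.2 the set $H=P\setminus A$ satisfies $|H|\le\eta_1|P|$.

*Step 1: reduction to two subsets of $H$.* Let $o$ be the centre of the John ellipsoid of $P$, so that $m(o)\ge c|P|$. Triangulate each facet of $P$ using only its vertices. Up to a null set, this divides $P$ into simplices $\Delta=\operatorname{conv}\{o,x_1,\dots,x_n\}$ with $x_i\in F$. For $z\in\operatorname{int}\Delta$, let $\lambda_0(z),\dots,\lambda_n(z)$ be its barycentric coordinates, with $\lambda_0$ corresponding to $o$. Define
$$y_i(z,a)=\frac{z-ax_i}{1-a}\in\Delta,\qquad1\le i\le n,\quad0<a<\lambda_i(z).$$
For fixed $a$, the inverse map $y\mapsto ax_i+(1-a)y$ takes $\Delta$ onto $\Delta\cap\{\lambda_i\ge a\}$ with Jacobian $(1-a)^n$. Hence
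$$\sum_{i=1}^n\int_\Delta\int_0^{\lambda_i(z)}\mathbf 1_H(y_i(z,a))\,da\,dz=\frac n{n+1}|H\cap\Delta|.$$
Let $\alpha_i(z)$ be the measure of the set of $a\in(0,\lambda_i(z))$ with $y_i(z,a)\in A$. Restrict the integration to $z\in H$, use $\sum_{i=0}^n\lambda_i=1$, and sum over the simplices. The result is
$$\int_H\Big(\lambda_0+\sum_{i=1}^n\alpha_i\Big)\,dz\ge\frac{|H|}{n+1}. \tag{3.10}$$

Put $\beta=\frac1{2(n+1)^2}$ and
$$H_0=\{z\in H:\lambda_0(z)\ge\beta\},\qquad H_1=\{z\in H:\alpha_i(z)\ge\beta\text{ for some }i\ge1\}.$$
The integrand in (3.10) is at most $1$ everywhere, and at most $\frac1{2(n+1)}$ outside $H_0\cup H_1$. Therefore
$$|H|\le2(n+1)\,|H_0\cup H_1|. \tag{3.11}$$

*Step 2: the set $J=H_1\setminus(Z\cup Y)$ has small density in Macbeath regions.* We claim that
$$|J\cap U_{1/4}(p)|\le C\kappa\,m(p)\qquad\text{for all }p\in\operatorname{int}P. \tag{3.12}$$
Fix $\Delta$ and $i$, and let $J'$ consist of the points of $J\cap U_{1/4}(p)\cap\operatorname{int}\Delta$ with $\alpha_i\ge\beta$. Suppose that a ray from $x_i$ meets $J'$ at $z$, and let $r=|z-x_i|$. By (3.5), all points of $J'$ on this ray are within $\kappa r$ of $z$.

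Since $\lambda_i(z)\ge\beta$, both points $z\pm\beta(x_i-z)$ lie in $\Delta$. Thus $\beta(x_i-z)\in M(z)\subset\frac54M(p)$. The part of the ray with radii in $[(1-\beta/2)r,r]$ is therefore contained in $\Delta\cap U_1(p)$. Polar coordinates about $x_i$ give $|J'|\le C\kappa|\Delta\cap U_1(p)|$. Summing over $\Delta$ and $i$ proves (3.12).

*Step 3: absorption.* Let $W=(H_0\cup H_1)\setminus(Z\cup Y\cup T)$, a subset of $B\setminus T$. We show that for every $p\in\operatorname{int}P$,
$$|W\cap U_{1/4}(p)|\le\eta|H\cap U_{1/2}(p)|+C_\eta\min\{m(p),1/N\}. \tag{3.13}$$
If $|H\cap U_{1/2}(p)|\le h_0|U_{1/2}(p)|$, this follows from Lemma 3.3 and the trivial bound $m(p)$ for the left side.

In the opposite case,
$$m(p)\le2^nh_0^{-1}|H\cap U_{1/2}(p)|\le2^nh_0^{-1}\eta_1|P|.$$
A point $z\in H_0\cap U_{1/4}(p)$ would give $\frac54M(p)\supset M(z)\supset\beta M(o)$, and so $m(p)\ge c|P|$. For small $\eta_1$ there is consequently no such point, and $W\cap U_{1/4}(p)\subset J$. By (3.12), the left side of (3.13) is then at most $C\kappa h_0^{-1}|H\cap U_{1/2}(p)|$. This gives (3.13) for small $\kappa$.

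Integrate (3.13) against $dp/m(p)$. Lemma 3.4 yields
$$|W|\le C\eta|H|+CC_\eta N^{-2/(n+1)},$$
with $C$ independent of $\eta$. Choose $\eta$ so that $2(n+1)C\eta\le\frac12$. Then (3.11) implies (3.9). This completes the proofs of Proposition 3.1 and Theorem 2.1. $\square$

**Proof of Theorem 2.3.** We return to the original $X$ and let constants depend on $X$ and $L$. If $D(u)=0$, then $\nabla u$ is quasi-monotone by continuity, and $f=\nabla u$ works by [9, Theorem 2.1]. Otherwise put $r=D(u)^{1/(n+5)}$. After rescaling the values of $u$, the proof of Theorem 2.1 gives a quasi-convex $v$ with
$$\int_X|u-v|\le Cr^2,$$
whose distinct non-empty sublevel sets are $K^1\subset\dots\subset K^l=X$, all but the last being compact.

Let $K^0$ consist of one point of $K^1$, and put $f=0$ there. For $x\in K^i\setminus K^{i-1}$, let $e(x)$ be the unit vector pointing to $x$ from its nearest point in $K^{i-1}$, and set
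$$f(x)=\langle\nabla u(x),e(x)\rangle_+\,e(x).$$
If $y\in X$ and $\langle y-x,e(x)\rangle>0$, then $\operatorname{dist}(y,K^{i-1})>\operatorname{dist}(x,K^{i-1})$. Hence $v(y)\ge v(x)$, and the pair $(i,\operatorname{dist}(\cdot,K^{i-1}))$ attached to a point increases strictly in the lexicographic order from $x$ to $y$. So $f$ is cyclically quasi-monotone.

Put $b=|\nabla u-f|\le|\nabla u|$. For $t\ge4Lr$, define
$$E_t=\{x:\operatorname{dist}(x,\partial X)>r,\ b(x)>t\},\qquad\Theta_t=\{|u-v|\ge rt/8\}.$$
We claim that $|E_t|\le C|\Theta_t|$.

For $x\in E_t$, let $g=\nabla u(x)$ and $w=(f(x)-g)/b(x)$. The unit vector $w$ satisfies $\langle w,e(x)\rangle\ge0$ and $\langle w,g\rangle=-b(x)$. Consider
$$Q(x)=x+\frac{rt}{2b(x)}w+\Big\{h:\ |h|\le\frac r2,\ |\langle h,g\rangle|\le\frac{rt}8,\ \langle h,e(x)\rangle>0\Big\}.$$
The set in braces is half of a centrally symmetric set, and $|g|>t$, so $|Q(x)|\ge cr^nt/|g|$. Every $y\in Q(x)$ satisfies
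$$|y-x|\le r,\qquad\langle y-x,e(x)\rangle>0,\qquad-\tfrac58rt\le\langle y-x,g\rangle\le-\tfrac38rt.$$
Thus $v(y)\ge v(x)$, while Taylor's formula gives $u(y)\le u(x)-rt/4$. Consequently $Q(x)\subset\Theta_t$ whenever $x\in E_t\setminus\Theta_t$.

Moreover, $y\in Q(x)$ implies $|\nabla u(y)|\ge\frac34|g|$ and $|\langle y-x,\nabla u(y)\rangle|\le rt$. For fixed $y$, the points $x\in E_t$ with $y\in Q(x)$ therefore fill a set of measure at most $Cr^nt/|\nabla u(y)|$, and each of them has $|Q(x)|\ge cr^nt/|\nabla u(y)|$. By Fubini's theorem,
$$|E_t\setminus\Theta_t|=\int_{E_t\setminus\Theta_t}\int_{Q(x)}\frac{dy\,dx}{|Q(x)|}\le C|\Theta_t|,$$
which proves the claim.

The points of $X$ within $r$ of $\partial X$ have measure at most $Cr$, and $b\le L$. Hence
$$\int_Xb\le Cr+C\int_{4Lr}^\infty|\Theta_t|\,dt\le Cr+\frac Cr\int_X|u-v|\le Cr.\qquad\square$$

**Proof of Theorem 2.4.** Constants may depend on $X$. Write $x=(x',x_n)$, and for $0<\rho<1$ let
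$$u(x)=x_n+|x'|^2+10\rho^2\cos(x_1/\rho).$$
These functions are bounded in $C^2(X)$ uniformly in $\rho$. One increasing affine change of values brings all of them into $[0,1]$, so it suffices to prove the three estimates for $u$.

With $d=|x'-y'|$ we have
$$\langle y-x,\nabla u(x)\rangle+\langle x-y,\nabla u(y)\rangle\le-2d^2+20\rho d\le50\rho^2.$$
If both terms on the left are positive, then $d<10\rho$ and each term is at most $50\rho^2$. Since $\partial u/\partial x_n=1$, for given $x$ and $y'$ this confines $y_n$ to an interval of length $50\rho^2$. Thus
$$D(u)\le C\rho^4\cdot\rho^{n-1}\cdot\rho^2=C\rho^{n+5}.$$

Fix a closed cube in $X$, and let $E$ be its subset where $\cos(x_1/\rho)\ge3/4$. Put $w(x)=\pi\rho(\mathbf e_1-2x_1\mathbf e_n)$. For small $\rho$ we have $|E|\ge c$, and the measure-preserving affine maps $x\mapsto x+sw(x)$, $|s|\le1$, send $E$ into $X$. For $x\in E$ and $w=w(x)$,
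$$u(x\pm w)-u(x)=\rho^2\big(\pi^2-20\cos(x_1/\rho)\big)\le-5\rho^2.$$
Any quasi-convex $v$ therefore differs from $u$ by at least $5\rho^2/2$ at one of the points $x$, $x\pm w$. Integration over $E$ gives $\int_X|u-v|\ge c\rho^2$.

Finally, the points $x_\pm=x\pm w/2$ satisfy
$$\langle x_+-x_-,\nabla u(x_-)\rangle=\langle x_--x_+,\nabla u(x_+)\rangle=\pi\rho^2\big(10\cos(x_1/\rho)-\pi\big)\ge4\pi\rho^2.$$
Since $|x_+-x_-|\le C\rho$, any quasi-monotone $f$ differs from $\nabla u$ by at least $c\rho$ at one of these two points. Integration over $E$ gives $\int_X|\nabla u-f|\ge c\rho$. $\square$
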